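# A Short Proof for Quadratic Programs with Hollows

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $\mathcal F$ be a bounded, quadratically constrained set, and form $\mathcal G$ by deleting the interiors of finitely many ellipsoids that lie in $\mathcal F$ and have pairwise disjoint interiors. Yang, Anstreicher and Burer showed that a semidefinite-programming (SDP) relaxation that is tight for a quadratic objective over $\mathcal F$ remains tight over $\mathcal G$ once one linear inequality per ellipsoid is added. They deduced that the same inequalities cut the lifted convex hull of $\mathcal G$ out of that of $\mathcal F$. We give a short, self-contained proof, which maximizes one ratio of quadratics over a compact set and then uses the fact that a local minimizer of a quadratic is global. It needs no rank bound, rank-one decomposition, S-lemma or SDP duality. A homogeneous form of the argument also reproves the extension by Joyce and Yang to closed convex hulls of unbounded sets, assuming that $\mathcal G$ is nonempty and that the added quadratics are non-affine with all their zeros in $\mathcal G$.

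**Keywords** nonconvex quadratic programming · semidefinite programming · convex hull · non-intersecting constraints

**Mathematics Subject Classification** 90C20 · 90C22 · 90C26

## 1 Introduction

Consider a bounded, full-dimensional set
$$\mathcal F:=\{x\in\mathbb R^n: x^TA_ix+2a_i^Tx+\alpha_i\le 0\ \ (i=1,\dots,m)\},$$
not necessarily convex, together with full-dimensional ellipsoids
$$\mathcal E_k:=\{x: h_k(x)\le 0\},\qquad h_k(x):=x^TW_kx+2w_k^Tx+\omega_k,\qquad W_k\succ0\qquad(k=1,\dots,l).$$
Put $\mathcal H:=\{x:h_k(x)\ge0\text{ for all }k\}$ and $\mathcal G:=\mathcal F\cap\mathcal H$. In the terminology of Yang, Anstreicher and Burer [14], $\mathcal H$ *induces non-intersecting hollows in* $\mathcal F$ when the ellipsoids lie in $\mathcal F$ and have pairwise disjoint interiors. We use this hypothesis only through the inclusions
$$\operatorname{bd}(\mathcal E_k)\subseteq\mathcal G\qquad(k=1,\dots,l).\tag{1}$$
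To verify (1), note that a point of $\operatorname{bd}(\mathcal E_k)$ belongs to $\mathcal F$ and is a limit of points of $\operatorname{int}(\mathcal E_k)$. It therefore cannot lie in the open set $\operatorname{int}(\mathcal E_j)$ for any $j\ne k$.

The *linearization* of a quadratic $p(x)=x^TPx+2b^Tx+\beta$ is the affine function
$$\hat p(x,X):=P\bullet X+2b^Tx+\beta=p(x)+P\bullet(X-xx^T).\tag{2}$$
Here all matrices are symmetric and $P\bullet X:=\operatorname{trace}(PX)$. The Shor relaxation of $\mathcal F$, the lifted convex hull of $\mathcal F$, and the linearization of $\mathcal H$ are
$$
\begin{aligned}
\mathcal S(\mathcal F)&:=\{(x,X): X\succeq xx^T,\ A_i\bullet X+2a_i^Tx+\alpha_i\le0\ \ (i=1,\dots,m)\},\\
\mathcal C(\mathcal F)&:=\operatorname{conv}\{(x,xx^T):x\in\mathcal F\},\\
\mathcal L(\mathcal H)&:=\{(x,X):\hat h_k(x,X)\ge0\text{ for all }k\}.
\end{aligned}
$$
A *valid SDP relaxation* of $\mathcal F$ is a closed convex set $\mathcal R(\mathcal F)$ lying between $\mathcal C(\mathcal F)$ and $\mathcal S(\mathcal F)$. The same definitions apply to $\mathcal G$, with $\mathcal S(\mathcal G)=\mathcal S(\mathcal F)\cap\mathcal L(\mathcal H)$. Given an objective $q(x):=x^TQx+2c^Tx$, we write $v(q,\mathcal F)$ for the infimum of $q$ over $\mathcal F$ and $v(q,\mathcal R(\mathcal F))$ for the infimum of $\hat q$ over $\mathcal R(\mathcal F)$, and likewise for $\mathcal G$. A relaxation is *tight* for $q$ if the two values agree.

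The main theorem of [14] says that, for non-intersecting hollows, $\mathcal R(\mathcal F)\cap\mathcal L(\mathcal H)$ is tight for $q$ over $\mathcal G$ whenever $\mathcal R(\mathcal F)$ is tight for $q$ over $\mathcal F$. Its corollary is the identity $\mathcal C(\mathcal G)=\mathcal C(\mathcal F)\cap\mathcal L(\mathcal H)$. This note gives a simpler proof of both statements; see Theorem 1 and Corollary 1.

Two arguments appear in [14]. The first locates the minimizers of $q$ over $\mathcal F$ and $\mathcal G$, shows that $Q\succ0$ in the only nontrivial case, and reduces to a problem with one quadratic constraint. The Shor relaxation of that problem is exact by Pataki's rank bound [8], once attainment has been obtained from strict dual feasibility. The second argument gives only the convex hull identity. It combines an analysis of extreme points, the rank-one decomposition of Sturm and Zhang [12], and induction on $l$. Joyce and Yang [6] later extended the identity to unbounded sets and non-ellipsoidal constraints by studying asymptotic and recession cones. Kojima, Kim and Arima [7] used SDP duality to prove that exactness is preserved under a non-intersection condition posed in the matrix space. Related conditions under which a cone is generated by its rank-one matrices are given in [1, 2].

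Our proof shares with the first argument of [14] the idea that only one hollow matters for a given objective. It replaces the rest of that argument by a formula for a multiplier, namely the maximum of $(q-t)/h_k$ over a compact subset of the hollow, where $t<v(q,\mathcal G)$. The proof of Theorem 1 then needs just three facts:

- a continuous function attains its maximum on a nonempty compact set;
- at a local minimizer, the gradient vanishes and the Hessian is positive semidefinite;
- two positive semidefinite matrices have a nonnegative inner product.

The ingredients have a long history. The existence of such a multiplier is a special case of known results on pairs of quadratics, including the theorem of Finsler and Reid [5, 10] and the S-lemma and its variants [9, 13]. Obtaining a multiplier as the extreme value of a ratio is the familiar Rayleigh quotient argument for eigenvalues, and the passage from a ratio to a difference is Dinkelbach's device in fractional programming [4]. Our contribution is to observe that, inside a hollow, this one step proves the whole theorem, so that none of those results has to be invoked.

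Section 2 contains the complete proof. Section 3 illustrates it, and Section 4 adapts it to the setting of [6] and to the mixed-integer result of [14].

## 2 Exact Representations from a Single Ratio

We begin with the main theorem, exactly as it is posed in [14].

**Theorem 1** ([14, Theorem 1]) *Suppose that $\mathcal H$ induces non-intersecting hollows in $\mathcal F$, and that $\mathcal R(\mathcal F)$ is a valid SDP relaxation of $\mathcal F$ with $v(q,\mathcal R(\mathcal F))=v(q,\mathcal F)$ for a given $q$. Then $\mathcal R(\mathcal G):=\mathcal R(\mathcal F)\cap\mathcal L(\mathcal H)$ is a valid SDP relaxation of $\mathcal G$, and $v(q,\mathcal R(\mathcal G))=v(q,\mathcal G)$.*

*Proof* The set $\mathcal R(\mathcal G)$ is closed and convex, lies in $\mathcal S(\mathcal G)$, and contains $(x,xx^T)$ for every $x\in\mathcal G$. Hence it is valid, and $v(q,\mathcal R(\mathcal G))\le v(q,\mathcal G)$. For the reverse inequality, we fix any $t<v(q,\mathcal G)$ and show that $\hat q\ge t$ on $\mathcal R(\mathcal G)$.

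If $q>t$ on $\mathcal F$, then $\hat q\ge v(q,\mathcal R(\mathcal F))=v(q,\mathcal F)\ge t$ on all of $\mathcal R(\mathcal F)$. Otherwise $q\le t$ at some point of $\mathcal F\setminus\mathcal G$, so for some $k$ the compact set
$$K:=\{x\in\mathcal E_k:q(x)\le t\}$$
is nonempty. By (1), $K$ misses $\operatorname{bd}(\mathcal E_k)$, so $h_k<0$ on $K$. We may therefore define
$$\lambda:=\max_{x\in K}\frac{q(x)-t}{h_k(x)}\ \ge 0,\qquad p:=q-t-\lambda h_k .$$
Let $z\in K$ attain the maximum. Then $p(z)=0$ and $p\ge0$ on $K$. Also $p>0$ on $\mathcal E_k\setminus K$, where $q>t$ and $\lambda h_k\le0$. Since $z$ is interior to $\mathcal E_k$, it is an unconstrained local minimizer of the quadratic $p$. Thus $p(x)=(x-z)^TP(x-z)$ with $P\succeq0$. By (2), every $(x,X)\in\mathcal R(\mathcal G)$ satisfies
$$\hat q(x,X)-t=\lambda\,\hat h_k(x,X)+(x-z)^TP(x-z)+P\bullet(X-xx^T),\tag{3}$$
and all three terms on the right are nonnegative. $\square$

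The convex hull identity follows by separation, as it does in [14]. We use the separation theorem in this form [11, Section 11]: if a point lies outside a nonempty closed convex set, then some linear function is strictly smaller at the point than its infimum over the set.

**Corollary 1** ([14, Corollary 1]) *For non-intersecting hollows, $\mathcal C(\mathcal G)=\mathcal C(\mathcal F)\cap\mathcal L(\mathcal H)$.*

*Proof* The inclusion $\subseteq$ is immediate, and both hulls are compact because $\mathcal F$ and $\mathcal G$ are. Since $\hat q$ is linear and $\hat q(x,xx^T)=q(x)$, the relaxations $\mathcal C(\mathcal F)$ and $\mathcal C(\mathcal G)$ are tight for every $q$. Theorem 1 with $\mathcal R(\mathcal F)=\mathcal C(\mathcal F)$ then shows that $\hat q$ has the same infimum over $\mathcal C(\mathcal F)\cap\mathcal L(\mathcal H)$ as over $\mathcal C(\mathcal G)$. Every linear function of $(x,X)$ has the form $\hat q$, so no point of the former set can be separated from the latter. $\square$

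Tightness of $\mathcal R(\mathcal F)$ was used only in the case where $q>t$ on $\mathcal F$. If the hollows raise the optimal value, every $t$ with $v(q,\mathcal F)<t<v(q,\mathcal G)$ falls under the other case. Then (3) shows that $\mathcal R(\mathcal G)$ is tight for $q$ whether or not $\mathcal R(\mathcal F)$ is.

## 3 Examples

The following example shows the construction explicitly and explains why $t$ is kept strictly below $v(q,\mathcal G)$.

**Example 1** Take $\mathcal F=[-2,2]$, $h_1(x)=x^2-1$ and $q(x)=x^2-x$, so that $v(q,\mathcal F)=-\tfrac14$ and $v(q,\mathcal G)=0$. Each $t\in(-\tfrac14,0)$ can be written as $t=-(1-z)^2/(2z)$ with $z\in(\tfrac12,1)$. The identity
$$x^2-x-t=\Big(1-\frac1{2z}\Big)(x^2-1)+\frac1{2z}(x-z)^2$$
shows that the ratio is maximized at $z$, with $\lambda=1-1/(2z)$. As $t\uparrow0$, the point $z$ approaches the boundary of the hollow. At $t=0$ the ratio equals $x/(x+1)$ on $[0,1)$ and has no maximizer.

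The proof also accounts for the two counterexamples in [14, Section 3]. In the first, an ellipsoid protrudes from $\mathcal F$, and in the second, two ellipsoids overlap. Both violate (1), which is what keeps $K$ away from the zeros of $h_k$.

## 4 Unbounded Hollows and Mixed-Integer Nonconvex Quadratic Programming

Nothing in this section is needed for Section 2. We now allow $\mathcal F$ to be any subset of $\mathbb R^n$ and $\{h_k\}$ to be any family of quadratics, possibly infinite and without the assumption $W_k\succ0$. The sets $\mathcal H$, $\mathcal G$ and $\mathcal L(\mathcal H)$ are defined as before, and $\overline{\mathcal C}$ denotes the closure of $\mathcal C$.

The set $K$ may now be unbounded, so we homogenize and maximize the ratio on the unit sphere. This requires one fact about directions at infinity, which takes the place of the description of asymptotic cones in [6].

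**Lemma 1** *Let $h(x)=x^TWx+2w^Tx+\omega$ have at least one zero, with $W\ne0$. Let $f$ be a quadratic with quadratic part $x^TQx$ that is nonnegative at every zero of $h$. Then $d^TWd=0$ implies $d^TQd\ge0$.*

*Proof* Suppose $d^TWd=0$. Then $h(x+sd)=h(x)+s\,g(x)$, where $g(x):=2(Wx+w)^Td$ is affine. It suffices to find zeros $x_i+s_id$ of $h$ with $|s_i|\to\infty$ and $x_i/s_i\to0$, because then $0\le f(x_i+s_id)/s_i^2\to d^TQd$.

If $g$ and $h$ have a common zero $x$, take $x_i=x$ and $s_i=i$. Otherwise $g$ is not identically zero, and we take $s_i=-h(x_i)/g(x_i)$ with $x_i$ chosen as follows. If $g$ vanishes at some $x$, let $x_i\to x$ with $g(x_i)\neq0$; then $|s_i|\to\infty$ because $h(x)\ne0$. If $g$ never vanishes, it is a nonzero constant. In that case let $x_i=ie$ for a vector $e$ with $e^TWe\ne0$, so that $|s_i|$ grows like $i^2$. $\square$

The next statement is in substance due to Joyce and Yang [6]; see [2] for related results with infinitely many constraints.

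**Theorem 2** *Suppose that $\mathcal G\neq\emptyset$, that $W_k\ne0$ for every $k$, and that every zero of every $h_k$ lies in $\mathcal G$. Then $\overline{\mathcal C}(\mathcal G)=\overline{\mathcal C}(\mathcal F)\cap\mathcal L(\mathcal H)$.*

*Proof* The inclusion $\subseteq$ is immediate. Let $(x,X)$ belong to the right-hand side, and note that
$$Y:=\begin{pmatrix}1&x^T\\ x&X\end{pmatrix}\succeq0 .$$
By separation, it suffices to show that $\hat f(x,X)\ge0$ for every quadratic $f$, constant term allowed, that is nonnegative on $\mathcal G$. This is clear if $f\ge0$ on $\mathcal F$. Otherwise there are $y\in\mathcal F$ and $k$ with $f(y)<0$ and $h_k(y)<0$. Since $h_k\ge0$ on the nonempty set $\mathcal G$, the function $h_k$ has a zero.

Let $U$ and $V$ be the symmetric matrices of the homogenizations of $f$ and $h_k$, so that $\hat f(x,X)=U\bullet Y$ and $\hat h_k(x,X)=V\bullet Y$. For $u=(u_0,d)\in\mathbb R^{n+1}$, the equation $u^TVu=0$ implies $u^TUu\ge0$. This follows by scaling when $u_0\ne0$, and from Lemma 1 when $u_0=0$.

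Put $U_\epsilon:=U+\epsilon I$. For all small $\epsilon>0$, the compact set
$$K:=\{u:\|u\|=1,\ u^TU_\epsilon u\le0,\ u^TVu\le0\}$$
contains a multiple of $(1,y)$, and $u^TVu<0$ throughout $K$. Let $z$ maximize $u^TU_\epsilon u/u^TVu$ over $K$, with value $\lambda\ge0$. By homogeneity and the reasoning of Theorem 1, the quadratic form of $P:=U_\epsilon-\lambda V$ vanishes at $z$ and is nonnegative on the open set $\{u:u^TVu<0\}$, which contains $z$. Thus $z$ is a local minimizer of this form, and $P\succeq0$. Consequently
$$\hat f(x,X)+\epsilon\operatorname{trace}(Y)=\lambda\,\hat h_k(x,X)+P\bullet Y\ge0,$$
and we let $\epsilon\downarrow0$. $\square$

Taking the hollows to be slabs recovers the description in [14] of the lifted hull with one integer variable, which answered a question of Burer and Letchford [3].

**Corollary 2** ([14, Theorem 3]) *For every $n\ge1$,*
$$\overline{\mathcal C}(\mathbb Z\times\mathbb R^{n-1})=\{(x,X):X\succeq xx^T,\ X_{11}-(2j-1)x_1+j(j-1)\ge0\ \text{ for all } j\in\mathbb Z\}.$$

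*Proof* Apply Theorem 2 with $\mathcal F=\mathbb R^n$ and $h_j(x)=(x_1-j+1)(x_1-j)$ for $j\in\mathbb Z$, so that $\mathcal G=\mathbb Z\times\mathbb R^{n-1}$. It remains to check that $\overline{\mathcal C}(\mathbb R^n)=\{(x,X):X\succeq xx^T\}$. The right-hand side is closed and convex and contains every $(x,xx^T)$. Conversely, if $X-xx^T=\sum_{i=1}^nu_iu_i^T$, then $(x,X)$ is the average of $(y,yy^T)$ over the $2n$ points $y=x\pm\sqrt n\,u_i$. $\square$
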